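\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Worst-Case Risk of Stochastic Gradient Hamiltonian Monte Carlo in Non-Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the population risk of Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) for smooth dissipative losses on $\R^d$. In earlier bounds, a power of the step size $\lambda$ is multiplied by a constant that is exponential in the inverse temperature $\beta$. For fixed $d\ge2$ we replace this term by $\lambda(\delta+1/\beta)\beta^{d/2}$, up to logarithms, where $\delta$ is the level of the gradient noise. No spectral gap or log-Sobolev constant enters the long-run risk. We also prove a matching lower bound. Once $1/\lambda$ and $\beta\delta$ exceed a fixed power of $\log(\beta/\lambda)$, the worst-case long-run optimization error is $\min\{1,\lambda\delta\beta^{d/2}+1/\beta\}$, up to logarithms.
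\end{abstract}

\section{Introduction}
Let $Z$ be a random element of a measurable space $\mathcal Z$, and let $f:\R^d\times\mathcal Z\to\R$ be a loss that need not be convex. We wish to approach
$$F^*:=\min_{x\in\R^d}F(x),\qquad F(x):=E[f(x,Z)],$$
using $n$ independent copies $\bZ=(Z_1,\dots,Z_n)$ of $Z$. A dataset $\bz\in\mathcal Z^n$ defines the empirical risk $F_\bz(x):=\frac1n\sum_if(x,z_i)$ and the Gibbs measure $\pi_\bz(dx)\propto e^{-\beta F_\bz(x)}dx$.

Given $\bZ=\bz$, the SGHMC algorithm with friction $\gamma>0$ is the recursion
\begin{equation}\label{sghmc}
V_{k+1}=V_k-\lambda[\gamma V_k+g(X_k,U_{\bz,k})]+\sqrt{2\gamma\beta^{-1}\lambda}\,\xi_{k+1},\qquad X_{k+1}=X_k+\lambda V_k .
\end{equation}
The $\xi_k$ are standard Gaussian vectors, the $U_{\bz,k}$ are copies of a random element $U_\bz$, and all of them are independent. The vector $g(x,U_\bz)$ estimates $\nabla F_\bz(x)$.

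Chau and R\'asonyi \cite{CR} proved that, for $1<p\le2$,
\begin{equation}\label{old}
E[F(X_k)]-F^*\le C_\beta\big(\lambda^{1/(2p)}+\delta^{1/(2p)}+e^{-c_*k\lambda}\big)+\frac{C\beta c_{LS}}{n}+\frac d{2\beta}\log\Big(\frac{eM}m\Big(\frac{b\beta}d+1\Big)\Big).
\end{equation}
Here $M,m,b$ are smoothness and dissipativity constants. The available bounds on $C_\beta$, on $1/c_*$ and on the log-Sobolev constant $c_{LS}$ are exponential in $\beta$. Accuracy $\varepsilon$ requires $\beta\ge d/(2\varepsilon)$ in (\ref{old}), so this bound asks for $1/\lambda$, $1/\delta$ and $n$ to be exponential in $1/\varepsilon$.

We show that, for $d\ge2$ and up to logarithms, $\lambda=\varepsilon^{1+d/2}$ and $n=\varepsilon^{-2}$ suffice, with minibatches of any size. For a fixed noise level the exponent $1+d/2$ is optimal. The results are stated in Section \ref{s:main}, compared with the literature in Section \ref{s:rel}, and proved in Sections \ref{s:proofs} and \ref{s:tech}.

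\emph{Notation and conventions.} We write $|\cdot|$ for the Euclidean norm and the operator norm, $\mathcal L(X)$ for the law of $X$, and $\mu(\varphi)$ for $\int\varphi\,d\mu$. Positive constants $c,C,\lambda_0$ depend only on $d,\gamma$ and on $A_0,B,M,m,b$ below; $c$ and $C$ may change from line to line. Throughout,
$$\beta\ge1,\qquad 0<\lambda\le\lambda_0,\qquad \Lambda:=\log(\beta/\lambda).$$
By decreasing $\lambda_0$ we may take $\Lambda$ larger than any given constant. A random vector $w$ is called \emph{$s$-small} if $Ew=0$ and $Ee^{|w|^2/s}\le2$. In that case $Ee^{\langle\theta,w\rangle}\le e^{Cs|\theta|^2}$ for all $\theta$. A $0$-small vector is zero.

\section{Assumptions and main results}\label{s:main}
\begin{assumption}\label{a1}
For every $z$, the function $f(\cdot,z)$ is non-negative and $C^1$, with $f(0,z)\le A_0$ and $|\nabla f(0,z)|\le B$.
\end{assumption}
\begin{assumption}
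For every $z$, the gradient $\nabla f(\cdot,z)$ is $M$-Lipschitz.
\end{assumption}
\begin{assumption}
For some $m>0$ and $b\ge0$, $\langle x,\nabla f(x,z)\rangle\ge m|x|^2-b$ for all $x,z$.
\end{assumption}
\begin{assumption}\label{a4}
For some $\delta\in[0,6]$ and all $x,\bz$, the error $g(x,U_\bz)-\nabla F_\bz(x)$ is $\delta(M|x|+B)^2$-small.
\end{assumption}
\begin{assumption}\label{a5}
The pair $(X_0,V_0)$ is square integrable and independent of the data and of all other randomness.
\end{assumption}

\begin{remark}
The hypotheses of \cite{CR} give $|g(x,u)|\le M|x|+B$, which implies Assumption \ref{a4} with $\delta=6$. Our results therefore apply in their whole setting. We do not need Lipschitz continuity of $g$ or exponential moments of the initial state. Our $\delta$ is a sub-Gaussian parameter, whereas theirs is a variance. For minibatches drawn with replacement, both can be taken of the order of the inverse batch size, by Hoeffding's inequality.
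\end{remark}

The landscape enters our bounds through the number of nearly critical grid points,
$$N_\bz:=\#\{x\in\beta^{-1/2}\mathbb Z^d:\ |\nabla F_\bz(x)|\le K_1\beta^{-1/2}\},$$
where $K_1=K_1(d,\gamma,M)$ is a sufficiently large constant. Dissipativity gives $1\le N_\bz\le C\beta^{d/2}$. Put
\begin{align}
\cE_\bz&:=\lambda(1+\beta\delta)N_\bz^{(1-2/d)_+}\Lambda^4\ \le\ C\lambda(\delta+1/\beta)\beta^{\max\{d,2\}/2}\Lambda^4,\label{Ez}\\
\mathcal R_k&:=(1+E|X_0|^2+E|V_0|^2)\exp\big(C\beta-k\lambda e^{-C\beta}\big).\nonumber
\end{align}
We begin with a bound on the sampling error.

\begin{theorem}\label{t:samp}
Under Assumptions \ref{a1}--\ref{a5}, for all $\bz$ and $k$,
$$\|\mathcal L(X_k\,|\,\bZ=\bz)-\pi_\bz\|_{TV}\le C\beta\cE_\bz+\mathcal R_k.$$
\end{theorem}
\begin{proof}See Section \ref{s:samp}.\end{proof}

In our main theorem the factor $\beta$ in front of $\cE_\bz$ disappears. The risk can thus be small even when the sampling bound says nothing.

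\begin{theorem}\label{t:main}
Under Assumptions \ref{a1}--\ref{a5}, for all $k$,
$$E[F(X_k)]-F^*\le\mathcal B_1+\mathcal B_2+\mathcal B_3,$$
where
$$\mathcal B_1:=C\min\{1,E[\cE_\bZ]\}+\mathcal R_k,\qquad \mathcal B_2:=\frac C{\sqrt n},\qquad \mathcal B_3:=\frac d{2\beta}\log\Big(\frac{eM}m\Big(\frac{b\beta}d+1\Big)\Big).$$
If $f$ does not depend on $z$, then $\mathcal B_2$ can be omitted.
\end{theorem}
\begin{proof}See Section \ref{s:risk}.\end{proof}

The next theorem shows that the powers of $\lambda$, $\delta$ and $\beta$ in this bound are the right ones.

\begin{theorem}\label{t:low}
Let $d\ge2$ and $\gamma>0$. Take $A_0=0$, $B=m=2$, $M=4$ and a suitable $b=b(d)$. Suppose that $\lambda\le\min\{\lambda_0,\Lambda^{-15}\}$ and $\Lambda^{11}/\beta\le\delta\le1$. Then there are a loss $f(x,z)=F(x)$ and an estimator $g(x,U)=\nabla F(x)+Ue_1$, with $|U|\le\sqrt\delta$, which satisfy Assumptions \ref{a1}--\ref{a4} and for which
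$$\liminf_{k\to\infty}E[F(X_k)]-F^*\ \ge\ \Lambda^{-23d}\min\{1,\ \lambda\delta\beta^{d/2}+1/\beta\}$$
for every initial state satisfying Assumption \ref{a5}.
\end{theorem}
\begin{proof}See Section \ref{s:low}.\end{proof}

In the same range, Theorem \ref{t:main} bounds the upper limit by $C\Lambda^4\min\{1,\lambda\delta\beta^{d/2}+1/\beta\}$ for every loss that does not depend on $z$. The worst-case long-run optimization error is therefore determined up to a power of $\Lambda$. The pair $(f,g)$ in Theorem \ref{t:low} also satisfies the assumptions of \cite{CR}.

\begin{corollary}\label{cor}
Let $0<\varepsilon<1/2$ and $E|X_0|^2+E|V_0|^2\le C$. For suitable constants, $E[F(X_k)]-F^*\le\varepsilon$ when
$$\beta=\frac{C\log(1/\varepsilon)}\varepsilon,\qquad n\ge\frac C{\varepsilon^2},\qquad \lambda=\frac{c\,\varepsilon}{(1+\beta\delta)\,\beta^{(d/2-1)_+}\log^4(1/\varepsilon)},\qquad k\ge\frac{e^{C\beta}}\lambda .$$
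Suppose in addition that $|\nabla F(x)|\ge c_F\dist(x,\mathcal S)$ for all $x$, with $c_F>0$ and a finite set $\mathcal S$; this holds when $F$ is a Morse function. Then the factor $\beta^{(d/2-1)_+}$ can be deleted, with constants that also depend on $c_F$ and $\#\mathcal S$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{t:main} and (\ref{Ez}). For the second, we may assume $n\ge\beta$. Only points $i/\sqrt\beta$ with $|i|\le C\sqrt\beta$ can be counted in $N_\bZ$. By Hoeffding's inequality, each is counted with probability at most $C\exp(-c(c_F\dist(i,\sqrt\beta\mathcal S)-K_1)_+^2)$. Summing over $i$ gives $EN_\bZ\le C$.
\end{proof}

\section{Related work and our contributions}\label{s:rel}
SGHMC was proposed in \cite{CFG}. The framework for risk bounds is due to Raginsky, Rakhlin and Telgarsky \cite{RRT}, and was carried over to SGHMC in \cite{GGZ} and \cite{CR}. Akyildiz and Sabanis \cite{AS} removed the additive term in $\delta$ from (\ref{old}). They obtained the rate $\lambda^{1/4}$, under conditions that need not be uniform in the data. The papers \cite{GGZ,CR,AS} all use the contraction theorem of \cite{EGZ} and inherit its exponential constants.

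First-order bounds in $\lambda$ are known for related algorithms. Paulin and Whalley \cite{PW} treat a stochastic gradient kinetic scheme for strongly convex potentials. Zhou and Chen \cite{ZC} treat a tamed overdamped scheme without convexity, using contraction of the diffusion. For the overdamped algorithm, \cite{NRRV} lowers the power of $c_{LS}$ in the complexity, but the step size there is still inversely proportional to $c_{LS}$.

These arguments multiply a short-time error by a relaxation time. We compare invariant measures directly, with the following gains.
\begin{itemize}
\item The step size error is linear in $\lambda$, up to logarithms, with a coefficient that is polynomial in $\beta$. The gradient noise enters only through the product $\lambda\delta$.
\item The bound is attained up to logarithms. We know of no earlier matching lower bound for SGHMC on non-convex losses.
\item The bound adapts to the landscape. For Morse population risks, the step size $\varepsilon^2/(\varepsilon+\delta)$ suffices in every fixed dimension, up to logarithms.
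\item The generalization term does not contain $c_{LS}$; note that $\mathcal B_2\le C\beta/n+\mathcal B_3$. This part is a standard uniform convergence argument.
\end{itemize}

Several ideas in the proofs are borrowed. We use Nummelin's splitting \cite{Nu} and the Markov chain tree theorem \cite{FW}. Reversing a branch of a spanning tree to compare stationary probabilities appears in \cite{MN}; see \cite{OC} for entrywise perturbation bounds. Lemma \ref{l:der} is a discrete kinetic estimate in the spirit of Hamilton \cite{Ha}, proved with a Bismut formula as in \cite{GW}. The entropy argument for $\mathcal B_3$ is that of \cite{RRT}, and a bound on the risk by relative entropy divided by $\beta$ also appears in \cite{KL}.

Our lower bound is a two-temperature ratchet, a mechanism familiar in physics \cite{Re}. It runs along a Peano curve with gaps, as in Whitney's example \cite{Wh}, and is smoothed by the method of Lasry and Lions \cite{LL}. The fact that gradient noise can change the preferred minimum of stochastic gradient descent is studied through large deviations in \cite{AIMM}.

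\section{Proofs}\label{s:proofs}
\subsection{An approximate reversibility result}
In this subsection $G:\R^d\to\R$ is any function with $M$-Lipschitz gradient, and constants depend only on $d,\gamma,M$. Put $a=1-\gamma\lambda$, $\sigma^2=2\gamma\lambda$ and $T=\lfloor1/\lambda\rfloor$. Consider a Markov chain $Y_k=(x_k,v_k)$ with
\begin{equation}\label{chain}
x_{k+1}=x_k+\lambda v_k,\qquad v_{k+1}=av_k-\lambda\nabla G(x_k)+w_{k+1}+\sigma\xi_{k+1}.
\end{equation}
Given the past, $w_{k+1}$ is independent of $\xi_{k+1}$ and has a law that depends only on $Y_k$. For $y=(x,v)$ define
$$\bar x=x+\tfrac\lambda2v,\qquad \iota y=(x+\lambda v,-v),\qquad H(y)=G(\bar x)+\tfrac{1+a}4|v|^2,$$
$$\cA(y)=1+|v|^2+|\nabla G(x)|^2,\qquad \cA(y,y')=\cA(y)+|y-y'|^2 .$$
The involution $\iota$ preserves $\bar x$, $H$ and Lebesgue measure. The function $\sqrt{\cA(y)}$ is $C$-Lipschitz, and $\cA(\iota y',\iota y)\le C\cA(y,y')$.

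\begin{theorem}\label{t:ker}
Suppose that each $w_{k+1}$ is conditionally $\lambda\kappa$-small, where $\lambda\le\kappa\le c\Lambda^{-2}$. Let $Y_0=y$. Then $Y_T$ has a density $q(y,\cdot)$, and the following hold.
\begin{enumerate}
\item[(a)] $q(y,y')\ge e^{-C\cA(y,y')}$.
\item[(b)] $\displaystyle\Big|\log\frac{e^{-H(y)}q(y,y')}{e^{-H(y')}q(\iota y',\iota y)}\Big|\le C\kappa\Lambda^2\cA(y,y')$.
\item[(c)] $\max_{k\le T}|Y_k-y|\le C\sqrt{\cA(y)}+\Delta$ for a random variable $\Delta$ with $Ee^{c\Delta^2}\le2$.
\item[(d)] There are constants $K_0,K_2\ge1$ such that $D(y,y'):=\cA(y,y')+K_2(H(y')-H(y))$ satisfies $Ee^{tD(y,Y_T)}\le e^{t(K_0-\cA(y))}$ for $0\le t\le c$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: (c) and (d).} Let $\Phi(x,v)=(x+\lambda v,av-\lambda\nabla G(x))$. The map $\Phi-\mathrm{id}$ is $C\lambda$-Lipschitz and $|\Phi y-y|\le C\lambda\sqrt{\cA(y)}$. By Gr\"onwall's lemma, $|\Phi^ky-y|\le C\sqrt{\cA(y)}$ for $k\le T$. Likewise, $\Delta:=\max_{k\le T}|Y_k-\Phi^ky|$ is at most $C\max_{k\le T}|\sum_{j\le k}(w_j+\sigma\xi_j)|$. The maximal form of Azuma's inequality gives (c).

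Taylor's formula gives $H(\Phi y)-H(y)\le-\gamma\lambda|v|^2+C\lambda^2\cA(y)$. Along the orbit $(x_k,v_k)=\Phi^ky$, put $S=\lambda\sum_{k<T}|v_k|^2$. Then $|x_k-x|\le\sqrt S$, and so $|v_k-v+k\lambda\nabla G(x)|\le C\sqrt S$. Therefore
$$c(|v|^2+|\nabla G(x)|^2)\le\lambda\sum_{k<T}|v-k\lambda\nabla G(x)|^2\le CS .$$
Hence $H(\Phi^Ty)-H(y)\le C-c\cA(y)$. We also have $H(Y_T)\le H(\Phi^Ty)+C\sqrt{\cA(y)}\Delta+C\Delta^2$ and $\cA(y,Y_T)\le C\cA(y)+2\Delta^2$. For large $K_2$ it follows that $D(y,Y_T)\le-\cA(y)+C(1+\Delta^2)$. Jensen's inequality now gives (d).

\emph{Step 2: the lower bound when $w=0$.} Let $q^{\rm ex}$ be the $T$-step density when $w=0$. Let $q^{\rm sym}$ be the $T$-step density of the \emph{symmetric scheme}, in which $w=0$ and $\nabla G(x_k)$ is replaced by $\nabla G(x_{k+1})$. The proof of (c) covers that scheme too. We prove (a) for both densities. By mollification we may assume that $G$ is smooth.

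The path is an affine function of the variables $\zeta_k=(v_{k+1}-av_k)/\sigma$, $0\le k<T$. Their joint density is $(2\pi)^{-dT/2}e^{-|\zeta+\mathsf b(\zeta)|^2/2}$, where $\mathsf b_k$ is $\lambda/\sigma$ times the gradient used in step $k$. The map $\mathsf b$ is $C$-Lipschitz, and $\mathsf b_k$ depends only on $\zeta_0,\dots,\zeta_{k-1}$. Thus its Jacobian $\mathsf b'$ has trace zero.

Write $Y_T=y^*+\mathsf A\zeta$, where $|y^*-y|\le C|v|$. As $\lambda\to0$, the matrix $\mathsf A\mathsf A^\top$ tends to the covariance at time $1$ of the force-free kinetic diffusion, which is positive definite. The density at $y'$ is the $N(y^*,\mathsf A\mathsf A^\top)$ density at $y'$ multiplied by
$$E\exp\big(-\langle\zeta,\mathsf b\rangle-|\mathsf b|^2/2\big),\qquad \zeta\sim N(\bar\zeta,\mathrm{Id}-\Pi).$$
Here $\Pi$ is the orthogonal projection on the row space of $\mathsf A$, of rank $2d$, and $|\bar\zeta|^2\le C\cA(y,y')$. Under this law each $x_k$ has bounded variance and mean within $C\sqrt{\cA(y,y')}$ of $x$. So $E|\mathsf b|^2\le C\cA(y,y')$. Gaussian integration by parts gives $|E\langle\zeta-\bar\zeta,\mathsf b\rangle|=|E\operatorname{tr}(\Pi\mathsf b')|\le C$. Jensen's inequality proves (a) for $q^{\rm ex}$ and $q^{\rm sym}$.

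\emph{Step 3: time reversal when $w=0$.} Let $\widehat E$ denote expectation for either scheme given $Y_T=y'$. The density of the last two steps is
\begin{equation}\label{two}
\lambda^{-d}(2\pi\sigma^2)^{-d}\exp\big(-\tfrac12|\xi_{T-1}|^2-\tfrac12|\xi_T|^2\big),
\end{equation}
where $\xi_{T-1},\xi_T$ are the values that lead from $Y_{T-2}$ to $y'$. Suppose that $\Xi$ depends on the first $T-2$ steps and $Ee^\Xi\le e^{C\cA(y)}$. By (\ref{two}), Step 2 and Jensen's inequality,
\begin{equation}\label{bridge}
\widehat E\big[\Xi+\tfrac12|\xi_{T-1}|^2+\tfrac12|\xi_T|^2\big]\le\log\big(C\lambda^{-2d}e^{C\cA(y,y')}\big)\le C\Lambda\cA(y,y').
\end{equation}
By (c) we may take $\Xi=c\max_{k\le T-2}\cA(Y_k)$. This gives $\widehat E\max_{k\le T}|v_k|^2\le C\Lambda\cA(y,y')$.

The log-likelihood ratio of one scheme with respect to the other is $-\lambda\sum_k\langle\chi_k,\xi_{k+1}\rangle-\frac{\lambda^2}2\sum_k|\chi_k|^2$, where $\chi_k=\pm\sigma^{-1}(\nabla G(x_{k+1})-\nabla G(x_k))$. The vector $\chi_k$ is a function of $Y_k$, and $|\chi_k|^2\le C\lambda|v_k|^2$. Apply (\ref{bridge}) with $\Xi=\sum_{k<T-2}(\langle\chi_k,\xi_{k+1}\rangle-|\chi_k|^2/2)$. It shows that the $\widehat E$-mean of the log-likelihood ratio is at least $-C\lambda\Lambda\cA(y,y')$. Jensen's inequality, used in both directions, gives
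\begin{equation}\label{exsym}
|\log q^{\rm ex}(y,y')-\log q^{\rm sym}(y,y')|\le C\lambda\Lambda\cA(y,y').
\end{equation}

For the symmetric scheme, compare a path with its reversal $(\iota Y_T,\dots,\iota Y_0)$. Put $\mathsf g=\nabla G(x_{k+1})$. Since $2\sigma^2=4(1-a)$,
$$\frac{|v_{k+1}-av_k+\lambda\mathsf g|^2-|av_{k+1}-v_k+\lambda\mathsf g|^2}{2\sigma^2}=\frac{1+a}4(|v_{k+1}|^2-|v_k|^2)+\frac\lambda2\langle\mathsf g,v_k+v_{k+1}\rangle .$$
The right side differs from $H(Y_{k+1})-H(Y_k)$ by at most $C\lambda^2(|v_k|^2+|v_{k+1}|^2)$. Sum over $k$ and integrate over the interior positions $x_2,\dots,x_{T-1}$. This yields
$$\frac{e^{-H(y')}q^{\rm sym}(\iota y',\iota y)}{e^{-H(y)}q^{\rm sym}(y,y')}\ge\widehat E\,e^{-C\lambda\max_k|v_k|^2}\ge e^{-C\lambda\Lambda\cA(y,y')}.$$
Applying this to $(\iota y',\iota y)$ gives the opposite inequality. With (\ref{exsym}), we obtain (b) for $q^{\rm ex}$.

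\emph{Step 4: adding the noise $w$.} Let $\mathsf Q$ and $\mathsf P$ be the one-step kernels with and without $w$, and let $\mathsf Nh(x,v)=Eh(x,v+\sigma\xi)$. Then
$$\mathsf Ph(y)=\mathsf Nh(\Phi y),\qquad \mathsf Qh(y)=E\,\mathsf Nh(\Phi y+(0,w)).$$
Fix $y'$ and put $\Sigma=e^2\lambda^{-d}(2\pi\sigma^2)^{-d}$. Let $\Sigma h_0$ and $\Sigma\tilde h_0$ be the two-step densities of $\mathsf P$ and $\mathsf Q$ at $y'$, as functions of the starting point. Lemma \ref{l:noise}, applied to each Gaussian factor in (\ref{two}), gives $h_0^{1+C\kappa}\le\tilde h_0\le h_0^{1-C\kappa}$. For $h_j=\mathsf P^jh_0$, Lemmas \ref{l:der} and \ref{l:noise} give
$$h_{j+1}^{1+C\kappa/(j+1)}\le\mathsf Qh_j\le h_{j+1}^{1-C\kappa/(j+1)}.$$
Recall that $\mathsf Q(h^\alpha)\le(\mathsf Qh)^\alpha$ for $0<\alpha\le1$, with the reverse inequality for $\alpha\ge1$. By induction,
$$h_{T-2}^{1+C\kappa\Lambda}\le\mathsf Q^{T-2}\tilde h_0\le h_{T-2}^{1-C\kappa\Lambda}.$$
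Now $q=\Sigma\mathsf Q^{T-2}\tilde h_0$ and $q^{\rm ex}=\Sigma h_{T-2}$. Thus $|\log(q/q^{\rm ex})|\le C\kappa\Lambda\log(\Sigma/q^{\rm ex})\le C\kappa\Lambda^2\cA(y,y')$. This proves (a) and (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:samp}}\label{s:samp}
The plan is to let the chain regenerate near the nearly critical points. The successive regeneration sites form a finite Markov chain that is almost reversible. Its invariant law is controlled by the cost of a spanning tree, and the relaxation time plays no role in this comparison.

\emph{Rescaling and truncation.} Fix $\bz$ and set $G(x)=\beta F_\bz(x/\sqrt\beta)$. Then $Y_k=\sqrt\beta(X_k,V_k)$ satisfies (\ref{chain}), and $w_{k+1}$ is conditionally $C\lambda^2\delta(|x_k|^2+\beta)$-small. Moreover,
$$0\le G(x)\le C(|x|^2+\beta),\qquad|\nabla G(x)|\le C(|x|+\sqrt\beta),\qquad\langle x,\nabla G(x)\rangle\ge m|x|^2-b\beta .$$
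Define $\cV(y)=G(x)+\frac14|v+\gamma x|^2+\frac14|v|^2$, so that $\cV+\beta$ is comparable to $|y|^2+\beta$. For a signed measure $\nu$, put $\|\nu\|_\cV=\int(1+\cV/\beta)\,d|\nu|$.

We may assume that
\begin{equation}\label{small}
\lambda(1+\beta\delta)\Lambda^3\le c
\end{equation}
for a small constant $c$, since otherwise the theorem is trivial. The \emph{truncated chain} is obtained by setting $w_{k+1}=0$ when $|x_k|^2>K\beta\Lambda$, where $K$ is the constant of Lemma \ref{l:conv}. Theorem \ref{t:ker} applies to it with $\kappa=C\lambda(1+\beta\delta)\Lambda$. From now on $q$ is its $T$-step density, and
$$\epsilon:=C\lambda(1+\beta\delta)\Lambda^3$$
is chosen so that the right side of Theorem \ref{t:ker}(b) is at most $\frac\epsilon2\cA(y,y')$. By Lemma \ref{l:conv}, the truncated chain has an invariant law $\mu$, and the original chain satisfies
\begin{equation}\label{conv}
\|\mathcal L(Y_k)-\mu\|_\cV\le\lambda/\beta+\mathcal R_k,\qquad\text{with}\quad\mu(\cV^2)\le C\beta^2 .
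\end{equation}
It remains to compare $\mu$ with the probability density $\pi\propto e^{-H}$.

\emph{Regeneration.} Let
$$I=\{i\in\mathbb Z^d:|\nabla G(i)|\le K_1\},\qquad\cC_i=\{y:\bar x\in i+[0,1)^d,\ |v|^2\le2K_0\},\qquad\mu_i=\mu(\cC_i).$$
Then $N:=\#I=N_\bz$, and each cell $\cC_i$ is invariant under $\iota$. For large $K_1$, the cells with $i\in I$ cover $\{\cA\le2K_0\}$. By Theorem \ref{t:ker}(d), Jensen's inequality and stationarity,
\begin{equation}\label{mass}
\iint\cA(y,y')\,q(y,y')\,dy'\mu(dy)\le K_0-\mu(\cA).\qquad\text{Hence}\quad\mu(\cA)\le\frac{K_0}2,\quad\sum_{i\in I}\mu_i\ge\frac34 .
\end{equation}

Let $\tilde H$ be an $\iota$-invariant function whose oscillation on each $\cC_i$, $i\in I$, is at most $C$. We shall take $\tilde H=H$ here and make another choice in Section \ref{s:low}. Let $\nu_i$ be the probability density proportional to $e^{-\tilde H}1_{\cC_i}$. By Theorem \ref{t:ker}(a), there is a constant $\theta>0$ such that
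$$r(y,y'):=q(y,y')-\theta\sum_{i\in I}1_{\cC_i}(y)\nu_i(y')\ge\tfrac12q(y,y').$$
The subtracted kernel, multiplied by $e^{-\tilde H(y)}$, is invariant under $(y,y')\mapsto(\iota y',\iota y)$. For $\alpha\ge0$, the function $s\mapsto\log(e^s-\alpha)$ is $2$-Lipschitz on $\{e^s\ge2\alpha\}$. Consequently,
\begin{equation}\label{resid}
\Big|\log\frac{e^{-\tilde H(y)}r(y,y')}{e^{-\tilde H(y')}r(\iota y',\iota y)}\Big|\le2\,\Big|\log\frac{e^{-\tilde H(y)}q(y,y')}{e^{-\tilde H(y')}q(\iota y',\iota y)}\Big| .
\end{equation}

An \emph{excursion} is a path $y_0,\dots,y_\tau$ of the sub-Markov kernel $r$. It stops with probability $\theta$ at each visit to a cell $\cC_i$, $i\in I$. Put $S_l=\sum_{k<l}\cA(y_k,y_{k+1})$.

For a small constant $t>0$ we have $\int r(y,y')e^{tD(y,y')}dy'\le e^{-t}$ for every $y$. Outside the cells this follows from Theorem \ref{t:ker}(d). Inside them, the Cauchy--Schwarz inequality bounds the integral by $(1-\theta)^{1/2}e^{tK_0}$. Iterating, from any starting point,
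\begin{equation}\label{exc}
E\big[\exp\big(tS_l+tK_2(H(y_l)-H(y_0))\big);\ \tau\ge l\big]\le e^{-tl}.
\end{equation}
Since $H\ge0$, this shows that $\tau<\infty$ almost surely.

Let $Q_{ij}$ be the probability that an excursion with $y_0\sim\nu_i$ ends in $\cC_j$. Excursions of one step show that
\begin{equation}\label{Qlow}
Q_{ij}\ge e^{-C(1+|i-j|^2)}.
\end{equation}
Iterating the identity $\mu=\mu r+\theta\sum_i\mu_i\nu_i$ gives
\begin{equation}\label{rep}
\mu=\theta\sum_{i\in I}\mu_i\sum_{l\ge0}\nu_ir^l,\qquad\text{and thus}\qquad\mu_j=\sum_{i\in I}\mu_iQ_{ij}.
\end{equation}

\emph{The finite chain.} Take $\tilde H=H$ and put $\pi_i=\pi(\cC_i)$. By (\ref{resid}), reversing a path changes its weight $\pi(y_0)\prod_{k<l}r(y_k,y_{k+1})$ by a factor between $e^{-\epsilon S_l}$ and $e^{\epsilon S_l}$. The total weight of the paths from $\cC_i$ to $\cC_j$ is $\pi_iQ_{ij}/\theta$.

Write $E_{ij}$ for expectation over excursions from $\nu_i$ conditioned to end in $\cC_j$. By Jensen's inequality, $\pi_jQ_{ji}\ge\pi_iQ_{ij}\exp(-\epsilon E_{ij}S_\tau)$. Since $|H-G(i)|\le C$ on $\cC_i$, summing (\ref{exc}) over $l$ and using Jensen's inequality again gives
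$$E_{ij}S_\tau\le C\big(1+\log(1/Q_{ij})\big)+K_2(G(i)-G(j)).$$
Thus Lemma \ref{l:tree} applies to the weights $\pi_ie^{-\epsilon K_2G(i)}$, with $C\epsilon$ in place of $\epsilon$.

We need one cheap spanning tree. The set $I$ lies in a cube of side $C\sqrt\beta$. Among any $k\ge2$ of its points, two are within $C\sqrt\beta k^{-1/d}$ of each other. Join them, discard one of the two, and repeat. By (\ref{Qlow}), the resulting tree, oriented towards any root, has cost at most
$$CN+C\beta\sum_{k\le N}k^{-2/d}\le C\beta N^{(1-2/d)_+}\Lambda .$$
We used $N\le C\beta^{d/2}$, which implies $N\le C\beta N^{(1-2/d)_+}$. Also, $0\le G\le C\beta$ on $I$. Lemma \ref{l:tree} therefore shows that the numbers $h_i=\mu_i/\pi_i$ satisfy
\begin{equation}\label{osc}
|\log(h_i/h_j)|\le C\epsilon\beta N^{(1-2/d)_+}\Lambda\le C\beta\cE_\bz .
\end{equation}

\emph{The density of $\mu$.} Reverse the paths in (\ref{rep}). The ratio $\mu(y)/\pi(y)$ then lies between $\min_ih_i\cdot Ee^{-\epsilon S_\tau}$ and $\max_ih_i\cdot Ee^{\epsilon S_\tau}$, where the excursion starts at $\iota y$. By (\ref{exc}), $Ee^{tS_\tau}\le Ce^{tK_2H(y)}$. Since $\epsilon\le t$, Jensen's inequality and (\ref{osc}) give, for any fixed $i$,
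$$|\log(\mu(y)/\pi(y))-\log h_i|\le C\beta\cE_\bz+C\epsilon H(y).$$
We have $\mu(H)\le C\beta$ by (\ref{conv}). We also have $\pi(H)\le C\beta$, because $\pi(\langle\bar x,\nabla G(\bar x)\rangle)=d$. Jensen's inequality, applied to $\pi(\mu/\pi)=1$ and $\mu(\pi/\mu)=1$, now gives $|\log h_i|\le C\beta\cE_\bz$. Hence
\begin{equation}\label{dens}
|\log(\mu(y)/\pi(y))|\le C\beta\cE_\bz+C\epsilon H(y).
\end{equation}
Integrating against $\mu$ and against $\pi$, and using $(1-s)_+\le|\log s|$, we obtain
\begin{equation}\label{kl}
\mathrm{KL}(\mu\,|\,\pi)+\|\mu-\pi\|_{TV}\le C\beta\cE_\bz .
\end{equation}
Under $\pi$, the variable $\bar x/\sqrt\beta$ has law $\pi_\bz$ and is independent of $v$. The laws of $x$ and $\bar x$ under $\pi$ thus differ in total variation by at most $C\lambda\,\pi(|\nabla G(\bar x)|)\le C\lambda\sqrt\beta$. Together with (\ref{conv}) and (\ref{kl}), this proves the theorem. \qed

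\subsection{Proof of Theorem \ref{t:main}}\label{s:risk}
Lemma \ref{l:mom} gives $E[F(X_k)]\le C+\mathcal R_k$. It therefore suffices to prove the bound with $\mathcal B_1=CE[\cE_\bZ]+\mathcal R_k$, and we may assume (\ref{small}). Fix $\bz$, let $(x,v)\sim\mu$, and put $X=x/\sqrt\beta$. Conditionally on $\bZ=\bz$,
$$EF(X_k)-\min F_\bz=\underbrace{EF(X_k)-EF(X)}_{\mathcal T_1}+\underbrace{E(F-F_\bz)(X)}_{\mathcal T_2}+\underbrace{EF_\bz(X)-\min F_\bz}_{\mathcal T_3}.$$

\subsubsection{The first term $\mathcal T_1$}
Since $0\le F(x/\sqrt\beta)\le C(1+\cV/\beta)$, the bound (\ref{conv}) gives $|\mathcal T_1|\le C\lambda/\beta+\mathcal R_k$.

\subsubsection{The second term $\mathcal T_2$}
Let $W_\bz=\sup_x|F(x)-F_\bz(x)|/(1+|x|^4)$. By (\ref{conv}), $\mathcal T_2\le CW_\bz$. On the ball of radius $2^j$, each $f(\cdot,z)$ is $C2^j$-Lipschitz, and $0\le f(0,z)\le A_0$. Hoeffding's lemma and Dudley's entropy bound give
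$$E\sup_{|x|\le2^j}|F(x)-F_\bZ(x)|\le C4^j/\sqrt n .$$
Hence $EW_\bZ\le C\sum_{j\ge0}16^{-j}4^j/\sqrt n\le C/\sqrt n$.

\subsubsection{The third term $\mathcal T_3$}
In one step, the conditional mean increment of $G(x)+\frac12|v+\gamma x|^2$ is $\gamma\lambda(d-\langle x,\nabla G(x)\rangle)$, up to an error of at most $C\lambda^2(|y|^2+\beta)$. Stationarity and dissipativity give $\mu(|x|^2)\le(b\beta+d)/m+C\lambda\beta$. Replacing $x$ by $\bar x$ changes $\mu(|x|^2)$ and $\mu(G(x))$ by at most $C\lambda\beta$.

The differential entropy of $\bar x$ under $\mu$ is at most $\frac d2\log(2\pi e\,\mu(|\bar x|^2)/d)$. Smoothness gives $\int e^{-G}\ge e^{-\min G}(2\pi/M)^{d/2}$. Inserting these two bounds in the relative entropy of the $\bar x$-marginals yields
$$\mu(G(\bar x))-\min G\le\mathrm{KL}(\mu\,|\,\pi)+\frac d2\log\frac{eM\mu(|\bar x|^2)}d\le C\beta\cE_\bz+\beta\mathcal B_3 .$$
So $\mathcal T_3\le C\cE_\bz+\mathcal B_3$. Add the three bounds, average over $\bZ$, and use $E\min F_\bZ\le F^*$. \qed

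\subsection{Proof of Theorem \ref{t:low}}\label{s:low}
Noise in the direction $e_1$ makes the first coordinate slightly hotter than the others. We build a long valley whose floor repeatedly rises in the hot direction and then falls, by slightly less, in a cold direction. The chain is pumped towards the high end of the valley.

Replace $\delta$ by $\min\{\delta,(\lambda\beta\Lambda^4)^{-1}\}$. This reduces $\min\{1,\lambda\delta\beta^{d/2}+1/\beta\}$ by a factor of at most $\Lambda^4$. It preserves $\beta\delta\ge\Lambda^{11}$ and ensures (\ref{small}). It now suffices to prove the bound with $c\Lambda^{-20d}$ in place of $\Lambda^{-23d}$.

If $\lambda\delta\beta^{1+d/2}<\Lambda^{20d}$, take $F(x)=|x|^2$ and $U=0$. Given the state $T$ steps earlier, $X_k$ is Gaussian with covariance at least $(c/\beta)\mathrm{Id}$. The risk is then at least $c/\beta$, which is enough. Assume from now on that $\lambda\delta\beta^{1+d/2}\ge\Lambda^{20d}$.

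\emph{Step 1: the noise and the valley.} Let $U=\sqrt\delta\Lambda^{-2}\xi'1_{\{|\xi'|\le\Lambda^2\}}$, where $\xi'$ is standard normal. Define $\eta$ by $\sigma^2+\lambda^2\beta\delta\Lambda^{-4}=\sigma^2/(1-\eta)$. Writing $\asymp$ for equality up to constant factors, we have
\begin{equation}\label{eta}
\eta\asymp\lambda\beta\delta\Lambda^{-4},\qquad\epsilon\le C\eta\Lambda^7\le C/\Lambda,\qquad\lambda\le C\eta\Lambda^{-7}.
\end{equation}
Let $R$ be the largest integer such that $3^{-R}\sqrt\beta\ge2\Lambda^{16}$ and $\eta3^{(d-1)R}\le\sqrt\beta\Lambda^{-3}$. Put $L=\lfloor3^{-R}\sqrt\beta\rfloor$. Our assumptions give $\eta\beta^{d/2}\ge c\Lambda^{20d-4}$, and so $\sqrt\beta\ge c\Lambda^{18}$. It follows that $1\le R\le\Lambda$, $L\ge\Lambda^{16}$, and
\begin{equation}\label{height}
\mathsf h:=\eta L3^{dR}\asymp\min\{\eta\beta^{d/2}\Lambda^{-16(d-1)},\ \beta\Lambda^{-3}\},\qquad\eta3^{dR}\ge\Lambda .
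\end{equation}

Take the path of Lemma \ref{l:peano} and enlarge it by the factor $5L$. Replace the middle fifth of each edge by the other three sides of a square. The square points in the direction $e_2$ if the edge is parallel to $e_1$, and in the direction $e_1$ otherwise. The result is a self-avoiding path $\Gamma$ in $L\mathbb Z^d$. It starts at $0$, has length $\asymp L3^{dR}$, and has diameter at most $C(d)\sqrt\beta$. From now on, edges and vertices are those of $\Gamma$. Two disjoint edges are at distance at least $L$.

Each edge of the original path has become seven edges. Among these, choose one that is parallel to $e_1$ and is followed by one that is not. Call this pair a \emph{tooth}.

Let $\ell=\sigma_0L$, where $\sigma_0$ is a small constant. Until Step 6, the constants $c,C$ do not depend on $\sigma_0$, and $\lambda_0$ is chosen after $\sigma_0$. Define continuous functions $u,\varphi$ on $\Gamma$ that vanish at $0$, are affine on each edge, and are constant on edges outside the teeth. On the first edge of a tooth, both increase by $\ell$. On the second, $u$ decreases by $(1-\eta/2)\ell$ and $\varphi$ is constant. Across each tooth,
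$$u\text{ gains }\eta\ell/2,\qquad\text{while}\quad\tilde u:=u-\eta\varphi\text{ loses }\eta\ell/2 .$$

We claim that for $p,p'\in\Gamma$,
\begin{equation}\label{ureg}
|u(p)-u(p')|\le\begin{cases}2\sigma_0|p-p'|&\text{if they lie on edges that meet},\\ |p-p'|^2/10&\text{otherwise.}\end{cases}
\end{equation}
The first case is clear. In the second, $|p-p'|=\rho L$ with $\rho\ge1$. By Lemma \ref{l:peano}, the number of teeth between the two points is at most $C\min\{3^{dR},(R\rho)^d\}\le C3^{(d-2)R}R^2\rho^2$. By (\ref{height}), $|u(p)-u(p')|\le2\ell+C\mathsf h9^{-R}R^2\rho^2\le2L+C\rho^2L^2/\Lambda$. This proves (\ref{ureg}).

\emph{Step 2: the potential.} Set
$$G_0(\zeta)=\min_{p\in\Gamma}\big(u(p)+|\zeta-p|^2\big),\qquad G(x)=\max_{\zeta\in\R^d}\big(G_0(\zeta)-2|x-\zeta|^2\big),\qquad F(x)=G(\sqrt\beta x)/\beta .$$
Let $\mathcal P(\zeta)$ be the set of minimizers in the definition of $G_0(\zeta)$. The function $\phi(\zeta)=|\zeta|^2-G_0(\zeta)$ is convex, and $G(x)=2|x|^2-\min_\zeta(\phi(\zeta)+|\zeta-2x|^2)$. The last minimum is a Moreau envelope, so $\nabla G$ is $4$-Lipschitz. The maximizer $\zeta=\zeta(x)$ is unique. It is characterized by the first of the following relations, and satisfies the second:
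\begin{equation}\label{ll}
\bar p:=2x-\zeta\in\operatorname{conv}\mathcal P(\zeta),\qquad\nabla G(x)=4(\zeta-x)=4(x-\bar p).
\end{equation}
In particular, $\langle x,\nabla G(x)\rangle\ge2|x|^2-C(d)\beta$. Also, $G\ge G_0\ge0$, and $G\le u$ on $\Gamma$, so $G(0)=0$. Thus Assumptions \ref{a1}--\ref{a4} hold with the stated constants, and $F^*=0$.

By (\ref{ureg}), each point of $\mathcal P(\zeta)$ is within $2\dist(\zeta,\Gamma)+1$ of $\zeta$. If $\dist(\zeta,\Gamma)\le L/10$, then $\mathcal P(\zeta)$ therefore lies on at most two edges, and these edges meet. We draw four conclusions.

(G1) \emph{If $p\in\Gamma$ and $|x-p|\le L/10$, then $G(x)\ge u(p)-2\sigma_0|x-p|-1$.} This follows from $G\ge G_0$ and (\ref{ureg}). Since $G(p)\le u(p)$ and $\nabla G$ is $4$-Lipschitz, $|\nabla G|$ is bounded on $\Gamma$ by an absolute constant. For large $K_1$, therefore, $\Gamma\cap\mathbb Z^d\subset I$.

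(G2) \emph{Each $i\in I$ is either within $C$ of $\Gamma$ or farther than $L/20$ from it.} We call $i$ \emph{inner} in the first case and \emph{outer} in the second. To prove this, suppose that $\dist(i,\Gamma)\le L/20$. By (\ref{ll}), $\zeta$ and $\bar p$ are within $C$ of $i$. An edge contains at most one point of $\mathcal P(\zeta)$, and that point is within $C$ of the projection of $\bar p$ on the edge. If $\bar p\notin\Gamma$, there are two perpendicular edges. Taking their common vertex as origin, write $\bar p=\alpha p+(1-\alpha)p'$ with $\alpha\ge1/2$. The projection of $\bar p$ on the edge of $p'$ is $(1-\alpha)p'$. So $|p'|\le C$, and $\bar p$ is within $C$ of $\alpha p\in\Gamma$.

(G3) \emph{From each outer $i$ there starts a segment of length at least $L/50$ on which $G(x)\le G(i)+C-|x-i|^2$.} Indeed, let $\zeta=\zeta(i)$ and $p\in\mathcal P(\zeta)$. By (\ref{ll}), all points between $i$ and $(\zeta+p)/2$ have the same maximizer $\zeta$. There $G(x)=G_0(\zeta)-2|x-\zeta|^2$, and $|\zeta-i|\le C$.

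(G4) \emph{Let $p(x)$ be a nearest point of $\Gamma$, chosen measurably. If $x$ is within $2\Lambda^3$ of an edge and at least $\Lambda^4/2$ from all vertices, then}
$$G(x)=u(p(x))+2|x-p(x)|^2-(u')^2/8,$$
\emph{where $u'$ is the slope of $u$ on that edge.} Indeed, near such a point $G_0(\zeta)=u(p(\zeta))+|\zeta-p(\zeta)|^2-(u')^2/4$, and (\ref{ll}) can be solved explicitly.

\emph{Step 3: short excursions.} We use the regeneration scheme of Section \ref{s:samp} with
$$\tilde H(y)=H(y)-\eta\Big(\varphi(p(\bar x))+2\langle\bar x-p(\bar x),e_1\rangle^2+\tfrac{1+a}4\langle v,e_1\rangle^2\Big)$$
when $\dist(\bar x,\Gamma)\le L/40$, and $\tilde H=H$ elsewhere. For inner $i$, let $s_i$ be the arc length coordinate of $p(i)$, and regard $\tilde u$ as a function of arc length. Put $\tilde\pi_i=\int_{\cC_i}e^{-\tilde H}$. Then $|\log\tilde\pi_i+\tilde u(s_i)|\le C$.

Call an excursion \emph{short} if $\tau\le\Lambda^2$ and all the quantities $|v_k|$, $|\nabla G(\bar x_k)|$, $|\bar x_{k+1}-\bar x_k|$ along it are at most $\Lambda$. Otherwise call it \emph{long}. Reversal preserves both classes. Write $Q_{ij}=Q^{\rm s}_{ij}+Q^{\rm l}_{ij}$ accordingly. A short excursion from an inner site ends at an inner site within distance $2\Lambda^3$, and each of its steps has $\cA(y,y')\le C\Lambda^2$. We claim that for inner $i$ with $Q^{\rm s}_{ij}>0$,
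\begin{equation}\label{short}
\Big|\log\frac{\tilde\pi_iQ^{\rm s}_{ij}}{\tilde\pi_jQ^{\rm s}_{ji}}\Big|\le\epsilon_i:=\begin{cases}C\eta\Lambda^{11}&\text{if $i$ is within $\Lambda^4$ of a vertex,}\\ C\eta/\Lambda&\text{otherwise.}\end{cases}
\end{equation}
It suffices to bound the right side of (\ref{resid}) by $\epsilon_i/\Lambda^2$ for each step $(y,y')$ of such an excursion.

In the first case, Theorem \ref{t:ker}(b) contributes $C\epsilon\Lambda^2\le C\eta\Lambda^9$. The increment of $\tilde H-H$ contributes at most $C\eta\Lambda^6$.

In the second case, extend the quadratic function in (G4) to $\R^d$. It is a sum $G_1+G_\perp$, where $G_1$ depends only on the first coordinate and $G_\perp$ only on the others. Consider the model chain with this potential, in which $U$ is replaced by $\sqrt\delta\Lambda^{-2}\xi'$. Multiplying the first coordinates of $x$ and $v$ by $\sqrt{1-\eta}$ turns it into a chain (\ref{chain}) with $w=0$. So its density satisfies Theorem \ref{t:ker}(b) with $\kappa=\lambda$ and with the energy
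$$(1-\eta)G_1(\bar x)+G_\perp(\bar x)+\tfrac{1+a}4\big(|v|^2-\eta\langle v,e_1\rangle^2\big).$$
In the region of (G4), this energy equals $\tilde H$ up to an additive constant. The error is at most $C\lambda\Lambda^4\le C\eta\Lambda^{-3}$, by (\ref{eta}).

It remains to compare the model with the truncated chain. Drive both from $y$ by the same Gaussian variables. Near $\Gamma$ we have $|x|^2\le C\beta$, so the truncation in $x$ is inactive. By Theorem \ref{t:ker}(c), outside an event of probability $CTe^{-c\Lambda^4}$, the two chains agree for $T-2$ steps and stay within $2\Lambda^2$ of $y$. Their two-step densities are always at most $C\lambda^{-2d}$. From such a common state they differ by at most $C\lambda^{-2d}e^{-\Lambda^4/2}$. The $T$-step densities at $(y,y')$ therefore differ by at most $e^{-c\Lambda^4}$. As $q(y,y')\ge e^{-C\Lambda^2}$, their logarithms differ by at most $\lambda$. This proves (\ref{short}).

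\emph{Step 4: long excursions.} We claim that for inner $j$ and all $i\in I$,
\begin{equation}\label{long}
Q^{\rm l}_{ji}\le C\exp\big(-c\Lambda^2-c\min\{|i-j|,L\}\big).
\end{equation}
We always have $S_l\ge|y_l-y_0|$. If $|y_l-y_0|\le L/20$, then (G1) gives $H(y_l)-H(y_0)\ge-C\sigma_0|y_l-y_0|-C$. For small $\sigma_0$, (\ref{exc}) therefore implies
$$\sum_{l\ge0}E\big[e^{tS_l/2};\ \tau\ge l,\ |y_l-y_0|\le L/20\big]\le C .$$
A long excursion has $S_\tau\ge c\Lambda^2$. This proves (\ref{long}) for the excursions with $|y_\tau-y_0|\le L/20$.

Every other excursion either visits the shell $c'L\le|y-y_0|\le L/20$ or jumps over it. By the last display, a visit has probability at most $Ce^{-cL}$, and the expected number of steps taken from the ball $|y-y_0|<c'L$ is at most $C$. For a small constant $c'$, each such step jumps over the shell with probability at most $2e^{-cL^2}$, by Theorem \ref{t:ker}(c). Since $L\ge\Lambda^2$, (\ref{long}) follows.

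\emph{Step 5: the low half of the valley is almost empty.} We show that $\mu_o<e^{-\ell}$ for every inner site $o$ for which $p(o)$ lies in the first half of $\Gamma$. Suppose instead that $\mu_o\ge e^{-\ell}$. For inner $i$, put $\psi_i=\log(\mu_i/\tilde\pi_i)$. For a level $\psi\in[\psi_o-2\ell,\psi_o-\ell]$, define
$$J=\{j\text{ inner}:\ s_j>s_o,\ \psi_j\le\psi\}.$$
Consider an inner $i$ with $s_i>s_o$ and $\psi_i>\psi$. From $\mu_i\le1$ we get $\tilde u(s_i)\ge\tilde u(s_o)-4\ell$, and by construction $\tilde u(s_i)\le\tilde u(s_o)+\ell$. Since $\tilde u$ loses $\eta\ell/2$ per tooth,
\begin{equation}\label{window}
s_o<s_i\le s_o+CL/\eta,\qquad\mu_i\ge e^{-5\ell}.
\end{equation}
By (\ref{height}), $\Gamma$ has length at least $c\Lambda L/\eta$. Thus $J$ is not empty.

Any two inner sites are joined by a \emph{route} through the points of $\Gamma\cap\mathbb Z^d$ between them. Consecutive sites $k,k'$ of a route are within $C$ of each other. So $Q^{\rm s}_{kk'},Q^{\rm s}_{k'k}\ge c$, and $|\psi_k-\psi_{k'}|\le C$ by (\ref{rep}). It follows that $s_j-s_o\ge c\ell$ for every $j\in J$. Hence every inner $i\notin J$ within $2\Lambda^3$ of $J$ has $s_i>s_o$ and $\psi_i>\psi$, and it satisfies (\ref{window}).

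Let $\mathcal F=\sum_{i\notin J,\,j\in J}\mu_iQ^{\rm s}_{ij}$ be the flux of short excursions into $J$. We first show that long excursions out of $J$ are negligible compared with $\mathcal F$. Fix $j\in J$ and $i\in I\setminus J$.
\begin{itemize}
\item If $|i-j|\le L/40$, then $i$ is inner. Let $k$ be the first site outside $J$ on the route from $j$ to $i$. Then $\psi_k>\psi_j$ and $|s_k-s_j|\le C|i-j|$, so $\mu_k\ge c\mu_je^{-C\sigma_0|i-j|}$.
\item Otherwise, let $k$ be the first site outside $J$ on the route from $j$ to $o$. By (\ref{window}), $\mu_k\ge\mu_je^{-5\sigma_0L}$.
\end{itemize}
In both cases $\mathcal F\ge c\mu_k$. For small $\sigma_0$, (\ref{long}) gives $\mu_jQ^{\rm l}_{ji}\le Ce^{-c\Lambda^2}\mathcal F$. There are at most $C\beta^d$ pairs $(j,i)$, so these terms add up to at most $\lambda\mathcal F$.

By (\ref{rep}), the total fluxes into and out of $J$ are equal. Therefore
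$$(1-\lambda)\sum_{i\notin J,\,j\in J}\mu_iQ^{\rm s}_{ij}\le\sum_{i\notin J,\,j\in J}\mu_jQ^{\rm s}_{ji}.$$
So some pair $i\notin J$, $j\in J$ has $0<(1-\lambda)\mu_iQ^{\rm s}_{ij}\le\mu_jQ^{\rm s}_{ji}$. By (\ref{short}), $\psi_i-\psi_j\le\epsilon_i+2\lambda$. Hence $\psi\in[\psi_i-\epsilon_i-2\lambda,\psi_i]$.

Since $\psi$ was arbitrary, these intervals, with $i$ ranging over the inner sites that satisfy (\ref{window}), cover an interval of length $\ell$. Those sites lie along at most $C/\eta$ edges. Each edge carries at most $CL$ of them, of which at most $C\Lambda^4$ are within $\Lambda^4$ of a vertex. Thus
$$\sigma_0L=\ell\le\frac C\eta\Big(\Lambda^4\eta\Lambda^{11}+\frac{L\eta}\Lambda\Big)\le\frac{CL}\Lambda .$$
This is false for large $\Lambda$.

\emph{Step 6: the outer cells, and conclusion.} Consider the probability densities $\mathsf M(y,y')=\mu(y)q(y,y')$ and $\mathsf M'(y,y')=\mu(y')q(\iota y',\iota y)$. Both marginals of $\mathsf M$ equal $\mu$, and $\log\mu+H$ is $\mu$-integrable by (\ref{dens}). Theorem \ref{t:ker}(b) and (\ref{mass}) therefore give $\mathrm{KL}(\mathsf M\,|\,\mathsf M')\le C\epsilon$. By Pinsker's inequality, $\iint|\mathsf M-\mathsf M'|\le C\sqrt\epsilon$.

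Fix a large constant $\rho$. By (G3), for each outer $i$ there is $j\in\mathbb Z^d$ with $|i-j|\le\rho+\sqrt d$ and $H(y')-H(y)\le C-\rho^2/2$ on $\cC_i\times\cC_j$. On this set, Theorem \ref{t:ker}(a) and (b) give
$$\mu(y)\le Ce^{-\rho^2/2}\mu(y')+C_\rho|\mathsf M-\mathsf M'|(y,y').$$
Integrate over $\cC_i\times\cC_j$ and sum over $i$. Each $j$ occurs at most $C\rho^d$ times, so the outer cells have total mass at most $C\rho^de^{-\rho^2/2}+C_\rho\sqrt\epsilon$. This is at most $1/8$ when $\rho$, and then $\Lambda$, are large.

By Step 5, the inner cells along the first half of $\Gamma$ have total mass at most $Ne^{-\ell}\le1/8$. By (\ref{mass}), the inner cells along the second half have mass at least $1/2$. On them $G\ge c\mathsf h$. The bound on $|\mathcal T_1|$ and (\ref{height}) now give
$$\liminf_{k\to\infty}E[F(X_k)]\ge\frac{c\mathsf h-C\lambda}\beta\ge c\Lambda^{-16d}\min\{1,\lambda\delta\beta^{d/2}\}.$$
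As $\lambda\delta\beta^{d/2}\ge1/\beta$ in the present case, the proof is finished. \qed

\section{Technical lemmas}\label{s:tech}
The first two lemmas use the notation of Section \ref{s:samp}.

\begin{lemma}\label{l:mom}
For the original chain and for the truncated chain, started at $y$, we have $E\cV(Y_k)\le e^{-ck\lambda}\cV(y)+C\beta$. If $p\ge\beta$ and $p\lambda\delta\le c$, then also
$$(E\cV(Y_k)^p)^{1/p}\le e^{-ck\lambda}\cV(y)+Cp .$$
The constants do not depend on the truncation level.
\end{lemma}
\begin{proof}
Put $W=\cV(y)+p$, and let $W'$ be its value after one step. The gradient of $\cV$ is $C$-Lipschitz, $|\nabla\cV(y)|^2\le CW$, and
$$\langle v,\nabla_x\cV\rangle-\langle\gamma v+\nabla G,\nabla_v\cV\rangle=-\tfrac\gamma2\big(\langle x,\nabla G\rangle+|v|^2\big)\le-cW+Cp .$$
With $\zeta=w+\sigma\xi$, Taylor's formula gives
$$W'-W\le\lambda(-cW+Cp)+\langle\nabla_v\cV,\zeta\rangle+C|\zeta|^2 .$$
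The vector $\zeta$ is $s$-small with $s=C(\lambda+\lambda^2\delta W)$. Taking expectations with $p=\beta$ and iterating proves the first claim.

For the second, note that $ps/W\le C\lambda$. Using $(W'/W)^p\le\exp(p(W'-W)/W)$, we get
$$E(W'/W)^p\le\exp\big(p\lambda(-c+Cp\lambda\delta+Cp/W)\big).$$
The term $Cp\lambda\delta$ is absorbed by $-c$. Distinguishing whether or not $W/p$ exceeds a large constant gives $E(W')^p\le e^{-cp\lambda}W^p+p\lambda(Cp)^p$. Iterate and take $p$th roots.
\end{proof}

We use the following case of \cite[Theorems 1.3 and 3.2]{HM}. Suppose that a Markov kernel satisfies $\mathsf KV\le\rho V+b'$, with $V\ge0$, $0<\rho<1$ and $b'>0$. Suppose also that $\mathsf K(y,\cdot)\ge\alpha\nu$ on $\{V\le4b'/(1-\rho)\}$, for a probability measure $\nu$ and some $\alpha\in(0,1)$. Then $\mathsf K$ has a unique invariant law, which integrates $V$. Moreover, $\mathsf K$ contracts the distance $\int(1+\alpha V/(2b'))\,d|\nu_1-\nu_2|$ between probability measures by the factor $1-\alpha(1-\rho)/8$.

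\begin{lemma}\label{l:conv}
If $K$ is large enough, and then $c$ in (\ref{small}) is small enough, the truncated chain has a unique invariant law $\mu$, and (\ref{conv}) holds.
\end{lemma}
\begin{proof}
Let $\mathsf Q$ and $\mathsf Q'$ be the kernels of the truncated and the original chain. Apply the result just quoted to $\mathsf K=\mathsf Q^T$ and $V=\cV/\beta$. The drift condition is Lemma \ref{l:mom}, and Theorem \ref{t:ker}(a) gives $\alpha=e^{-C\beta}$. We obtain $\mu$, which is also $\mathsf Q$-invariant by uniqueness. For signed measures of total mass zero,
$$\|\nu\mathsf Q^k\|_\cV\le\exp(C\beta-k\lambda e^{-C\beta})\|\nu\|_\cV .$$
These constants do not depend on $K$. Lemma \ref{l:mom} with $p=2\beta$ gives $\mu(\cV^2)\le C\beta^2$.

It suffices to prove (\ref{conv}) for a deterministic start $y$. Put $k_0=\lfloor k/2\rfloor$. If $e^{-ck_0\lambda}\cV(y)>\beta$, then Lemma \ref{l:mom} gives $\|\mathcal L(Y_k)-\mu\|_\cV\le Ce^{-ck_0\lambda}\cV(y)/\beta\le\mathcal R_k$.

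Otherwise, take $p=c'K\beta\Lambda$ with a small constant $c'$. For $j\ge k_0$ we have $(E\cV(Y_j)^p)^{1/p}\le Cp$, whereas $\cV\ge cp/c'$ wherever the truncation is active. Markov's inequality gives $\|\mathcal L(Y_j)(\mathsf Q'-\mathsf Q)\|_\cV\le Cpe^{-p}$. Now write
$$\mathcal L(Y_k)-\mu=(\mathcal L(Y_{k_0})-\mu)\mathsf Q^{k-k_0}+\sum_{k_0\le j<k}\mathcal L(Y_j)(\mathsf Q'-\mathsf Q)\mathsf Q^{k-j-1}.$$
The norm of the right side is at most $\mathcal R_k+\lambda^{-1}e^{C\beta}pe^{-p}$. For large $K$, the last term is at most $\lambda/\beta$.
\end{proof}

In the next lemma, $\mathsf P$ and $\mathsf N$ are the operators from Step 4 of the proof of Theorem \ref{t:ker}.

\begin{lemma}\label{l:der}
Let $h_0$ be continuous with values in $(0,1/e]$, and let $0\le j\le T$. Then $h=\mathsf N\mathsf P^jh_0$ satisfies
\begin{equation}\label{ham}
|\nabla_vh|^2/h+|\nabla_v^2h|\le Cs^{-1}h\log(1/h)
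\end{equation}
with $s=(j+1)\lambda$.
\end{lemma}
\begin{proof}
We may assume that $G$ is smooth. Indeed, under mollification $\mathsf P^jh_0$ converges boundedly, and hence the $v$-derivatives of $h$ converge. Write $h_l=\mathsf P^lh_0$, and fix a unit vector $\mathsf e$.

For $2\le i\le T$ let $\alpha_k=(1-k/i)(1-3k/(i-1))$. Then $\alpha_0=1$, $\alpha_i=0$, $\sum_{k<i}\alpha_k=0$ and $|\alpha_{k+1}-\alpha_k|\le C/i$. Shifting each $v_k$ by a common multiple of $\alpha_k\mathsf e$, and the positions accordingly, moves $v_0$ and leaves $x_0$ and $Y_i$ fixed. Differentiating the density of the path gives, for bounded measurable $\psi$,
\begin{equation}\label{bismut}
\langle\mathsf e,\nabla_v\mathsf P^i\psi\rangle=-\frac1\sigma E\Big[\psi(Y_i)\sum_{k<i}\langle\mathsf c_k(x_k),\xi_{k+1}\rangle\Big],\qquad\mathsf c_k=(\alpha_{k+1}-a\alpha_k)\mathsf e+\lambda^2\Big(\sum_{l<k}\alpha_l\Big)\nabla^2G\,\mathsf e .
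\end{equation}
Here $|\mathsf c_k|\le C/i$. Consequently, for all $0\le i\le T$,
\begin{equation}\label{weight}
\langle\mathsf e,\nabla_v\mathsf N\mathsf P^i\psi\rangle=((i+1)\lambda)^{-1/2}E[\psi(Y_i)\mathcal M],\qquad Ee^{c\mathcal M^2}\le2,
\end{equation}
where now $Y_0=(x,v+\sigma\xi_0)$. For $i\le1$, this follows by differentiating the Gaussian kernel of $\mathsf N$.

Let $\Theta$ be a random variable with values in $(0,1/e]$ and mean $\bar\Theta$. Jensen's inequality gives
\begin{equation}\label{ent}
E[\Theta\mathcal M^2]\le C\bar\Theta\log(1/\bar\Theta),\qquad E[\Theta\log(1/\Theta)]\le\bar\Theta\log(1/\bar\Theta).
\end{equation}
For the first bound, it is applied under the measure with density $\Theta/\bar\Theta$. Combining (\ref{weight}), (\ref{ent}) and the Cauchy--Schwarz inequality proves the gradient part of (\ref{ham}).

For $j\le3$, the Hessian part follows from (\ref{ent}) by differentiating the kernel of $\mathsf N$ twice. For $j\ge4$, use (\ref{bismut}) with $i=\lfloor j/2\rfloor$ and $\psi=h_{j-i}$. Conditioning its $k$th term on $Y_k$ gives
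$$\langle\mathsf e,\nabla_vh\rangle=-\sum_{k<i}\mathsf N\mathsf P^k\psi_k,\qquad\psi_k(y)=\langle\mathsf c_k(x),(\nabla_v\mathsf Nh_{j-k-1})(\Phi y)\rangle .$$
By the gradient bound, $|\psi_k|\le Cj^{-1}s^{-1/2}h_{j-k}\sqrt{\log(1/h_{j-k})}$. Apply (\ref{weight}) to each term, and then (\ref{ent}) with $\Theta=h_{j-k}(Y_k)$, whose mean is $h$. This gives
$$|\nabla_v^2h|\le\frac C{j\sqrt s}\sum_{k<i}\frac{h\log(1/h)}{\sqrt{(k+1)\lambda}}\le Cs^{-1}h\log(1/h).$$
\end{proof}

\begin{lemma}\label{l:noise}
Let $h:\R^d\to(0,1/e]$ be $C^2$ and satisfy (\ref{ham}) for some $s>0$. If $w$ is $s'$-small, then
$$|\log Eh(v+w)-\log h(v)|\le C(s'/s)\log(1/h(v)).$$
\end{lemma}
\begin{proof}
Put $l=\log(1/h(v))\ge1$, $\rho=|w|\sqrt{l/s}$ and $\alpha=ls'/s$, so that $Ee^{\rho^2/\alpha}\le2$. The function $\sqrt{\log(1/h)}$ is $Cs^{-1/2}$-Lipschitz. On the segment from $v$ to $v+w$ we thus have
$$l-C\rho\le\log(1/h)\le l+C(\rho+\rho^2).$$
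If $\alpha\ge c$, this and Jensen's inequality prove the claim. If $\alpha<c$, note that $h\log(1/h)\le le^{-l}e^{C\rho}$ on the segment. Since $Ew=0$, Taylor's formula gives $|Eh(v+w)/h(v)-1|\le CE[\rho^2e^{C\rho}]\le C\alpha$.
\end{proof}

Let $Q$ be a stochastic matrix on $N$ states with positive entries. For a spanning tree $\mathsf T$ oriented towards its root, define the \emph{cost} $\mathsf c(\mathsf T)=\sum_{(k,l)\in\mathsf T}\log(1/Q_{kl})$. The Markov chain tree theorem \cite[Chapter 6, Lemma 3.1]{FW} states that a positive invariant vector $(\mu_j)$ is proportional to $\mathsf Z_j=\sum e^{-\mathsf c(\mathsf T)}$, the sum being over the trees with root $j$.

\begin{lemma}\label{l:tree}
Suppose that positive numbers $\pi_i$ satisfy $\log\frac{\pi_kQ_{kl}}{\pi_lQ_{lk}}\le\epsilon(1+\log(1/Q_{kl}))$ for all $k,l$. Then, for all $i,j$ and every tree $\mathsf T_0$ with root $j$,
$$\log\frac{\mu_j\pi_i}{\mu_i\pi_j}\le\epsilon\big(N+N\log N+\mathsf c(\mathsf T_0)\big).$$
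\end{lemma}
\begin{proof}
Draw a tree $\mathsf T$ with root $j$ with probability $e^{-\mathsf c(\mathsf T)}/\mathsf Z_j$. Reversing the branch from $i$ to $j$ is a bijection onto the trees with root $i$. Hence
$$\frac{\mu_i}{\mu_j}=E\prod_{(k,l)\text{ on the branch}}\frac{Q_{lk}}{Q_{kl}}\ge\frac{\pi_i}{\pi_j}\exp\big(-\epsilon(N+E\mathsf c(\mathsf T))\big).$$
Now $E\mathsf c(\mathsf T)$ equals $-\log\mathsf Z_j$ plus the entropy of $\mathsf T$. The first term is at most $\mathsf c(\mathsf T_0)$, and the second is at most $N\log N$.
\end{proof}

\begin{lemma}\label{l:peano}
For integers $d\ge2$ and $R\ge1$, there is a self-avoiding lattice path $(\omega_l)$ in $[0,2\cdot3^R]^d$ that starts at $0$, has $\asymp3^{dR}$ edges, and satisfies $|l-l'|\le C(R|\omega_l-\omega_{l'}|)^d$ for all $l,l'$.
\end{lemma}
\begin{proof}
Distances in this proof are in the maximum norm. Put $g_k=\lceil3^k/R\rceil$, $a_0=0$ and $a_{k+1}=3a_k+2g_k$. Then $3^k-1\le a_k\le2\cdot3^k$ for $k\le R$. We construct paths $\omega^{(k)}$ in $[0,a_k]^d$ that join $0$ to the opposite corner. The path $\omega^{(0)}$ is a point.

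Place $3^d$ cubes of side $a_k$ in $[0,a_{k+1}]^d$, separated by gaps of width $g_k$ and indexed by $i\in\{0,1,2\}^d$. Visit them in serpentine order from $(0,\dots,0)$ to $(2,\dots,2)$. Each move changes one digit $i_j$ by $(-1)^{\sum_{l\ne j}i_l}$. In cube $i$, put a copy of $\omega^{(k)}$ reflected in each coordinate $j$ for which $\sum_{l\ne j}i_l$ is odd. The end of each copy then faces the start of the next across a gap. Join them by a straight segment. This defines $\omega^{(k+1)}$. The lengths satisfy $n_{k+1}=3^dn_k+(3^d-1)g_k$, so $n_k\asymp3^{dk}$ for $k\ge1$.

Take two vertices of $\omega^{(R)}$ at distance $\rho\ge1$. Consider the smallest copy that contains both, say of level $k+1$. If $\rho\ge g_k$, they are at most $n_{k+1}\le C(R\rho)^d$ steps apart.

If $\rho<g_k$, then $k\ge1$ and $a_k\ge g_k$. Among the copies of level $k$ and the joining segments, pieces that are not consecutive are at distance at least $g_k$. So either both vertices lie on one segment, or one lies on a segment and the other in an adjacent copy. In the first case they are $\rho$ steps apart. In the second, both are within $\rho$ of the corner where the two pieces meet. For $j\le k$, the part of the copy within distance $a_j$ of that corner is a copy of $\omega^{(j)}$ with an endpoint there. Hence the two vertices are at most $C\rho^d$ steps apart.
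\end{proof}

\subsection{Dependence of constants on the parameters}
Our constants do not depend on $\lambda,\beta,\delta,n,k$ or the data. They do depend on $d$, and we have not tracked this dependence. The relaxation rate $e^{-C\beta}$ in $\mathcal R_k$ has the same form as $c_*$ in (\ref{old}), so the number of iterations in Corollary \ref{cor} is still exponential in $\beta$. Theorem \ref{t:low} is a worst-case statement: its loss depends on $\lambda,\beta,\delta$, while the constants in the assumptions stay fixed. It does not cover $d=1$ or exact gradients, and we do not claim that Theorem \ref{t:main} is sharp in those cases.

\end{document}
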